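# Momentum Accelerates Normalized Gradient Descent to a Nearly Optimal Rate on High-Dimensional Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum is believed to speed up normalized optimizers at the Edge of Stability by cancelling an oscillating component of the gradient. A period-two calculation predicts a gain of order $1/(1-\beta)$, but the gain proved for arbitrary initializations is barely above one. We prove the predicted gain, up to a subpolynomial factor, on quadratic-linear losses whose Hessian has a bulk of eigenvalues excited by the initialization. As a consequence, normalized gradient descent with ordinary EMA momentum reaches last-iterate error $LR^2T^{-2+o(1)}$ on such quadratics. Its two parameters are constant and do not depend on the smoothness $L$. The exponent is optimal, and without momentum the same class forces error $\Omega(LR^2/T)$. The proof shows that the oscillations which defeat momentum amplify the bulk directions, and therefore cannot persist.

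## 1. Introduction

Normalized steepest descent with momentum (NSD-M) averages past gradients and takes a step of fixed length against the average. Its Euclidean version is `NormGD-M`, and other norms give `Signum` and `Muon`. On smooth convex losses, normalized descent without momentum has rate $1/T$ [15]. The usual analysis of the momentum version uses the buffer to reduce noise [5] and gives no improvement for exact gradients.

The paper *Momentum Acceleration of Normalized Steepest Descent at the Edge of Stability* [1] proposes a deterministic benefit. If the sharp part of the gradient alternates in sign, the buffer shrinks it by $(1-\beta)/(1+\beta)$, which frees the step for the flat direction. For $f(x,y)=Lx^2/2-by$ and $\rho=\eta L/b>2$, this predicts the flat speed

$$\eta\min\Big\{1,\ \frac{2(1+\beta)}{(1-\beta)\rho}\Big\},\tag{1}$$

compared with $2\eta/\rho$ without momentum. The experiments in [1] show this shrinkage. Its global theorem, however, concerns two dimensions and certifies a gain of at most $1+(1-\beta)^3/(64\rho^2)$. We therefore ask:

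*Does momentum achieve the gain in (1) without any assumption on the form of the oscillation, and does this change the convergence rate?*

We answer both parts positively for high-dimensional quadratics, up to a subpolynomial factor. High dimension is the source of the guarantee: the bulk of the spectrum rules out persistent slow oscillations that a single sharp direction can sustain.

**Contributions.** Theorem 2 proves a speedup of $(1-\beta)^{-1+o(1)}$ along the flat direction. Theorem 3 proves the rate $T^{-2+o(1)}$ for unmodified `NormGD-M`, with no look-ahead, restart or schedule. To our knowledge, no accelerated rate was known for this algorithm. Proposition 4 shows that the exponent is optimal and that momentum is needed for it. Corollary 5 transfers the results to `Signum` and `Muon` under a random overparameterization.

## 2. A global mechanism for momentum acceleration

With $g_t=\nabla f(\theta_t)$ and $m_0=0$, `NormGD-M` is

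$$m_{t+1}=\beta m_t+(1-\beta)g_t,\qquad \theta_{t+1}=\theta_t-\eta\,\frac{m_{t+1}}{\|m_{t+1}\|}.\tag{2}$$

The step is zero if the buffer vanishes. We first describe the argument informally.

**The obstruction: long cycles.** Averaging does little to a slow oscillation. Even on $Lx^2/2$, the recursion (2) has cycles of period about $(1-\beta)^{-1/2}$ whose buffer has size of order $\eta L$, as it would without momentum (Section C.1). Such a cycle recovers the energy lost to friction each time the buffer passes near zero.

**Mechanism 1: energy enters only near zero.** While the direction of the buffer turns slowly, the discretization errors of successive steps cancel to high order. The error in the descent lemma is then paid once per close approach to zero, instead of once per step.

**Mechanism 2: the bulk limits the number of approaches.** All eigendirections share the effective learning rate $\eta/\|m_t\|$. A large swing in this rate causes parametric resonance. One eigendirection can escape it through its phase, but a logarithmic average over an interval of eigenvalues cannot. The gradient stays bounded, so this amplification must be balanced by friction. Only about $(1-\beta)T$ swings can therefore occur in $T$ steps.

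### 2.1. Quadratic loss with a linear component

We study

$$f(x,y)=\tfrac12\langle x,Hx\rangle-by,\qquad 0\preceq H\preceq LI,\quad b\ge0,$$

where $y\in\mathbb R$ and $x$ lies in a real Hilbert space of finite or infinite dimension. Fix $\alpha\in(0,1]$. We think of $[0,\alpha L]$ as the bulk and allow arbitrary outliers in $(\alpha L,L]$.

**Definition 1 (Bulk excitation)** *Let*

$$G_T:=\inf\Big\{\|P(H)Hx_0\|:\ P\text{ a real polynomial},\ \deg P\le T,\ \max_{[0,\alpha L]}|P|=1\Big\}.$$

Only the logarithm of $G_T$ enters our bounds. Section C.2 shows that $G_T$ is at least inverse polynomial in $T$ in three settings:

- $O(T)$ eigenvalues are spread over the bulk, each carrying an inverse polynomial component of the initial gradient;
- the spectral measure of $x_0$ has a density bounded below on the bulk, as in the high-dimensional limit of square Gaussian least squares;
- the loss is Nesterov's worst-case quadratic.

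Write $\Lambda:=\log\frac1{1-\beta}$. Below, $C_0$ is an absolute constant.

**Theorem 2 (Global speedup of `NormGD-M`)** *There is $\beta_0(\alpha)<1$ with the following property. Let $\beta\in[\beta_0,1)$, $b>0$, $\rho=\eta L/b\ge1$ and $\Xi=e^{C_0\sqrt\Lambda}$. Suppose that either*

*(i) $\|x_0\|\le\eta/(1-\beta)$, $T\ge\Xi/(1-\beta)$ and $G_T\ge\eta Le^{-(1-\beta)T}$; or*

*(ii) $x_0$ has any norm, $\log(1/G_N)=o(N)$ as $N\to\infty$, and $T$ is sufficiently large.*

*Then*

$$\frac{y_T-y_0}{T}\ \ge\ \eta\min\Big\{1-e^{-\sqrt\Lambda},\ \frac{1}{\Xi\,(1-\beta)\rho}\Big\}.$$

*Moreover, $\|m_t\|\le\Xi\,\big(b+(1-\beta)\eta L\big)$ for all but a fraction $e^{-\sqrt\Lambda}$ of the times $t\le T$.*

Since $\Xi=(1-\beta)^{-o(1)}$, this recovers both the speed (1) and the shrinkage of the buffer with their predicted exponents. The bounds are uniform in $\rho$ and in the dimension.

## 3. Minimizing quadratics using NSD with momentum

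Now take $b=0$ and drop $y$. Up to translation and an additive constant, $f$ is a general convex quadratic with a minimizer, and $\min f=0$.

**Theorem 3 (Accelerated last-iterate rate)** *Let $\|x_0\|\le R$, $T\ge T_0(\alpha)$ and $G_T>0$. Run (2) with*

$$1-\beta=\frac{\log^2T}{T},\qquad \eta=(1-\beta)R.$$

*Then*

$$f(x_T)\ \le\ e^{C_0\sqrt{\log T}}\,\log^2\!\Big(\frac{eLR}{G_T}\Big)\,\frac{LR^2}{T^2}.$$

Call an instance *well excited* if $\|x_0\|\le R$ and $G_T\ge LR/T^4$ for $\alpha=1/2$. On this class, Theorem 3 gives $LR^2T^{-2+o(1)}$.

**Proposition 4 (Optimality and the need for momentum)** *For all large $T$:*

*(i) On some well-excited instance, every method with $x_t\in x_0+\operatorname{span}\{g_0,\dots,g_{t-1}\}$ has $f(x_T)\ge3LR^2/(32(T+1)^2)$.*

*(ii) For every $\eta\le R$, there is a well-excited instance on which (2) with $\beta=0$ has $f(x_T)\ge LR^2/(3200\,T)$.*

**Other norms.** General NSD-M replaces $-m/\|m\|$ in (2) by a minimizer of $\langle m,\cdot\rangle$ over the unit ball of a norm with dual $\|\cdot\|_*$. By `Signum` and `Muon` we mean this method for the $\ell_\infty$ and spectral norms.

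**Corollary 5 (Randomly overparameterized `Signum` and `Muon`)** *Fix $T$ and an instance on $\mathbb R^d$ with $G_T>0$. Let $U\in\mathbb R^{D\times d}$ and $\xi\in\mathbb R^D$ have independent standard Gaussian entries. Run either method on $w\mapsto f(U^\top w)$ with learning rate $\eta/\mathbb E\|\xi\|_*$, starting from $U^\top w_0=\theta_0$. As $D\to\infty$, the sequence $(U^\top w_t)_{t\le T}$ converges in probability to the iterates of (2). In particular, the speed and loss bounds above hold in this limit.*

## 4. Conclusion

On quadratics with an excited bulk, ordinary momentum raises the convergence exponent of normalized descent from one to two and gives the flat-direction gain anticipated in [1]. These results determine exponents only. The constants $C_0$ and $1/(1-\beta_0)$ are far too large to give numerical predictions at practical values of $\beta$, and we do not prove convergence to a period-two orbit. Removing $\Xi$ and treating non-quadratic losses remain open.

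## Appendix A. Related work

**Normalized methods and the Edge of Stability.** The Edge of Stability was documented in [4]. Arora, Li and Panigrahi [2] analyze normalized descent without momentum on quadratics, and our Lemma 6 is in the spirit of their invariant sets. The closest work is [1], from which we take the model and the cancellation hypothesis. Itin [8] reports longer cycles on quadratics for related nonlinear momentum maps.

**Classical acceleration.** Heavy-ball and Nesterov methods accelerate when the learning rate is matched to the curvature [12, 14]. Average-case methods tune their coefficients to a spectral density [13]. Lu et al. [9] show that momentum enlarges the stable learning rate of unnormalized descent in curved valleys. In (2), the effective learning rate is generated by the trajectory and may repeatedly exceed the stability threshold. Cycles are also the known obstruction to heavy-ball acceleration beyond quadratics [7].

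**Strings and averaging.** Section B.2 treats the recursion as a vibrating string. Bessonov and Denisov [3] relate the oscillation of a string's mass to a logarithmic integral over its whole spectrum. We use this idea, but control only a bounded spectral interval and so prove a different inequality. The principle that repeated barriers obstruct bounded propagation appears in [17]. Lemma 11 adapts the discrete averaging argument of Gelfreich and Vieiro [6], which refines Neishtadt's theorem [11]. Corollary 5 uses the concentration argument behind Dvoretzky's theorem [10].

## Appendix B. Analysis of `NormGD-M` on the quadratic model

### B.1. Model and scaled dynamics

Measure distances in units of $\eta$ and losses in units of $L\eta^2$. Then $L=\eta=1$, and $0\le b\le1$ in both theorems. Extend $H$ by zero on the flat coordinate, and assume $G_T>0$. Put

$$\varepsilon=1-\beta,\qquad Q=e^{30\sqrt\Lambda},\qquad n=\lceil\sqrt\Lambda\rceil,\qquad K=11\sqrt\Lambda,\qquad \delta=b/\varepsilon.$$

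Throughout, $\varepsilon$ is small enough in terms of $\alpha$ alone, and constants $c,C>0$ depend at most on $\alpha$. We use freely that powers of $\Lambda$ are $o(Q)$ and powers of $Q$ are $o(1/\varepsilon)$. Intervals of times consist of integers.

Define

$$M_t=m_t/\varepsilon,\quad r_t=\|M_t\|,\quad u_t=M_t/r_t,\quad v_t=M_{t+1}-M_t,\quad \sigma_t=\|v_t\|,$$

with $u_t=0$ if $M_t=0$. Then $M_0=0$, $v_0=g_0$, and for $t\ge1$,

$$\theta_t=\theta_{t-1}-u_t,\qquad v_t=g_t-\varepsilon M_t,\qquad v_t=\beta v_{t-1}-Hu_t.\tag{3}$$

In particular, $\sigma_t\le\beta^t\sigma_0+(1-\beta^t)/\varepsilon\le\bar\sigma:=\max\{\sigma_0,1/\varepsilon\}$.

For $j\ge0$, let $\Pi_j$ be the spectral projection of $H$ onto $(2^{-j-1},2^{-j}]$. Let $\Pi=\sum_{j<j_0}\Pi_j$, where $j_0=\lceil2\log_2(1/\varepsilon)\rceil\le3\Lambda$.

**Lemma 6 (Confinement)** *There is $t_*\ge1$, equal to $1$ if $\|x_0\|\le1/\varepsilon$, such that for all $t\ge t_*$,*

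$$\sigma_t\le2/\varepsilon,\qquad\|\Pi x_t\|\le K/\varepsilon,\qquad\langle Hx_t,(I-\Pi)x_t\rangle\le73.$$

**Proof of Lemma 6.** The first bound follows from the estimate on $\sigma_t$ and $\sigma_0\le\|x_0\|+1$.

Fix $j$, and put $a_t=\|\Pi_jx_t\|$ and $w_t=H^{-1}\Pi_jv_t$, with the inverse taken on the range of $\Pi_j$. By (3), $w_0=\Pi_jx_0$ and $w_t=\beta w_{t-1}-\Pi_ju_t$. Hence $\|w_t\|\le W:=\max\{\|x_0\|,1/\varepsilon\}$. Also $\varepsilon\Pi_jM_t=H(\Pi_jx_t-w_t)$. Whenever $a_t>2\|w_t\|$, we therefore have $r_t>0$ and

$$a_{t-1}^2-a_t^2\ge2\langle u_t,\Pi_jx_t\rangle\ge\frac{2^{-j}}{\varepsilon r_t}\,a_t\,(a_t-2\|w_t\|).\tag{4}$$

Induction gives $a_t\le2W$ for all $t$ and $j$. It follows that $g_t$, and hence $r_t$, is bounded.

Eventually $\|w_t\|\le2/\varepsilon$. From then on, (4) shows that $a_t\ge6/\varepsilon$ forces $a_{t-1}^2-a_t^2$ to exceed a fixed positive number. So $a_t\le6/\varepsilon$ for all large $t$, and for all $t$ if $\|x_0\|\le1/\varepsilon$.

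Summing squares over $j<j_0$ gives the second bound. The third follows from $\sum_{j\ge j_0}2^{-j}\cdot36/\varepsilon^2\le72$, using dominated convergence when $x_0$ is arbitrary. ∎

### B.2. An entropy inequality for the effective learning rates

By (3), $M_t=p_t(-H)g_0$ and $v_t=q_t(-H)g_0$, where $(p_0,q_0)=(0,1)$ and

$$\begin{pmatrix}p_t\\q_t\end{pmatrix}=\mathsf T_t\begin{pmatrix}p_{t-1}\\q_{t-1}\end{pmatrix},\qquad \mathsf T_t(z)=\begin{pmatrix}1&1\\z/r_t&\beta+z/r_t\end{pmatrix}.$$

The polynomials $p_t$ and $q_t$ have degrees $t-1$ and $t$. Since $G_T>0$, induction shows that $r_t>0$ for $1\le t\le T$, so these matrices are defined.

A *window* is an interval $J=(s,s']$ with $1\le s<s'\le T$. Write $\ell=s'-s$ and

$$\mathsf T_{s'}\cdots\mathsf T_{s+1}=\begin{pmatrix}\mathsf A&\mathsf B\\\mathsf C&\mathsf D\end{pmatrix},\qquad\mathsf{AD}-\mathsf{BC}=\beta^\ell.$$

**Functions of bounded argument.** Let $\Omega=\mathbb C\setminus(-\infty,0]$. Let $\mathcal P$ be the class of algebraic functions that are holomorphic on $\Omega$, positive on $(0,\infty)$, and have nonnegative imaginary part in the upper half-plane. By the minimum principle, such a function has no zero in $\Omega$, and its argument in the upper half-plane lies in $[0,\pi)$. The class is closed under positive multiples, sums, geometric means and the operation $(\Phi_1^{-1}+\Phi_2^{-1})^{-1}$.

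Multiplying a column on the left by $\mathsf T_t$ changes the ratio $\mu$ of its second entry to its first. Multiplying a row on the right changes the ratio $\xi$ of its first entry to its second. The two maps are

$$\mu\mapsto\frac z{r_t}+\frac{\beta\mu}{1+\mu},\qquad\xi\mapsto\chi\Big(\xi+\frac z{r_t}\Big),\quad\text{where }\chi(\xi)=\frac{\xi}{\xi+\beta}.\tag{5}$$

Both send $\mathcal P\cup\{0,\infty\}$ into $\mathcal P$. Therefore $q_s/p_s$, $\mathsf D/\mathsf B$, $\mathsf A/\mathsf B$ and $\mathsf C/\mathsf D$ belong to $\mathcal P$.

Using boundary values from the upper half-plane, define

$$\mathcal I(\Phi)=\int_{\alpha\varepsilon^2}^{\alpha}\log|\Phi(-\lambda)|\,\frac{d\lambda}\lambda.$$

Every $\Phi\in\mathcal P$ satisfies

$$\Big|\mathcal I(\Phi)-\int_{\alpha\varepsilon^2}^{\alpha}\log\Phi(\lambda)\,\frac{d\lambda}\lambda\Big|\le\pi^2.\tag{6}$$

To see this, integrate $z^{-1}\log\Phi(z)$ around the upper half of the annulus $\alpha\varepsilon^2<|z|<\alpha$ and take real parts. The two arcs contribute the difference of two integrals of $\arg\Phi\in[0,\pi)$ over $[0,\pi]$. The finitely many boundary singularities are logarithmic and do not contribute.

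**Entropy.** Put $S_t=\mathcal I(\beta^{-t}p_tq_t)$. For a window $J$, put

$$\zeta=\frac{\sqrt{\mathsf C/\mathsf D}}{\sqrt{\mathsf A/\mathsf B}},\qquad\mathcal H_J=\mathcal I\Big(\frac{1+\zeta}{1-\zeta}\Big).$$

We have $\zeta^2=1-\beta^\ell/(\mathsf{AD})$. Also $\operatorname{Re}\zeta>0$ on $\Omega$, so the integrand of $\mathcal H_J$ is nonnegative. Call $J$ *reflecting* if $\mathcal H_J\ge120$.

**Proposition 7 (Few windows reflect)** *Every window satisfies $S_{s'}-S_s\ge\mathcal H_J-6\pi^2$. Consequently, a family of disjoint reflecting windows has at most $5\Lambda\mathcal B$ members, where*

$$\mathcal B:=1+\varepsilon T+\log(T\bar\sigma/G_T).$$

**Proof of Proposition 7.** With $\mu=q_s/p_s$, we have $p_{s'}q_{s'}/(p_sq_s)=\Psi(\mu)$, where

$$\Psi(\mu)=\mathsf{BD}\,\frac{(\mu+\mathsf A/\mathsf B)(\mu+\mathsf C/\mathsf D)}{\mu}.$$

Let $\nu=\sqrt{\mathsf A/\mathsf B}\sqrt{\mathsf C/\mathsf D}\in\mathcal P$. On $(0,\infty)$, the AM–GM inequality gives $\Psi(\mu)\ge\Psi(\nu)$. The ratio $\Psi(\mu)/\Psi(\nu)$ is a product of six members of $\mathcal P$ or their reciprocals. By (6), $\mathcal I(\Psi(\mu))\ge\mathcal I(\Psi(\nu))-6\pi^2$. The first claim follows because

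$$\Psi(\nu)=\mathsf{AD}(1+\zeta)^2=\beta^\ell\,\frac{1+\zeta}{1-\zeta}.$$

Complete $N$ disjoint reflecting windows to a partition of $(1,T]$ into at most $2N+1$ windows. Then

$$S_T-S_1\ge120N-6\pi^2(2N+1)\ge N-6\pi^2.$$

By (6), $S_1=\mathcal I(1+z/(\beta r_1))\ge-\pi^2$. For $\lambda\in[0,\alpha]$, Definition 1 gives $|p_T(-\lambda)|\le r_T/G_T\le T\bar\sigma/G_T$ and $|q_T(-\lambda)|\le\bar\sigma/G_T$. The measure in $\mathcal I$ has mass $2\Lambda$, so $S_T\le4\Lambda\mathcal B$. Finally, $G_T\le\sigma_0$ implies $\mathcal B\ge1$, and thus $N\le4\Lambda\mathcal B+7\pi^2\le5\Lambda\mathcal B$. ∎

The next two lemmas give a test for reflection that involves only the point $z=1$.

**Lemma 8 (Unequal ends force reflection)** *Suppose $\ell\le1/(2\varepsilon)$ and $r_t\ge1$ on $J$. Put $\omega=\sum_{t\in J}1/r_t$. Then*

$$\mathcal H_J\ \ge\ \frac27\cdot\frac{\big(\log(\mathsf D(1)/\mathsf A(1))-\log(4/\alpha)\big)_+^2}{1+\log_+(2\ell\omega)}.$$

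**Proof of Lemma 8.** We show that $\mathsf{AD}$ is negative on a large set, and that this set contributes to $\mathcal H_J$. Note that $\beta^\ell\ge1/2$.

The determinant is nonzero, so neither $\mathsf A$ nor $\mathsf D$ shares a zero with $\mathsf B$. Since $\mathsf A/\mathsf B,\mathsf D/\mathsf B\in\mathcal P$, $\mathsf A(0)=1$ and $\mathsf D(0)=\beta^\ell$, all zeros of $\mathsf{AD}$ are negative. The recursion gives $\mathsf C(0)=0$, $\mathsf B(0)\le\ell$ and $\mathsf C'(0)\le\omega$. The reciprocal moduli of the zeros therefore sum to

$$(\mathsf{AD})'(0)/(\mathsf{AD})(0)=\beta^{-\ell}\mathsf B(0)\mathsf C'(0)\le2\ell\omega.$$

So $Z=\{\lambda\in(0,\alpha]:(\mathsf{AD})(-\lambda)<0\}$ lies in $[1/(2\ell\omega),\alpha]$, and $1/(2\ell\omega)\ge2\varepsilon^2$. Write $|Z|=\int_Zd\lambda/\lambda$.

Let $N(\lambda)$ be the number of zeros of $\mathsf D$ in $[-\lambda,0)$ minus the number for $\mathsf A$, with multiplicity. Away from these zeros, $\pi N(\lambda)$ is the boundary value of $\arg(\mathsf D/\mathsf B)-\arg(\mathsf A/\mathsf B)$ at $-\lambda$. Thus $|N|\le1$, and $N(\lambda)\ne0$ exactly when $(\mathsf{AD})(-\lambda)<0$. Factoring the two polynomials gives

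$$\log\frac{\mathsf D(1)}{\mathsf A(1)}=\log\beta^\ell+\int_0^\infty\frac{N(\lambda)\,d\lambda}{\lambda(1+\lambda)}\le|Z|+\log\frac4\alpha.\tag{7}$$

For $\lambda\in Z$, the value $\zeta(-\lambda)$ is real and exceeds $1$. The integrand of $\mathcal H_J$ is then at least $2/\zeta(-\lambda)$.

A positive harmonic function dominates the Poisson integral of its boundary values. Apply this to $\operatorname{Re}\zeta$, mapping $\Omega$ to a half-plane by $\sqrt z$. For each $a>0$,

$$1\ge\zeta(a)\ge\int_Z\frac{\sqrt{a\lambda}}{\pi(a+\lambda)}\,\zeta(-\lambda)\,\frac{d\lambda}\lambda.$$

The kernel is at least $1/7$ when $|\log(\lambda/a)|\le1/2$. Covering $Z$ by such intervals yields $\int_Z\zeta(-\lambda)\,d\lambda/\lambda\le7(1+\log_+(2\ell\omega))$. By Cauchy–Schwarz,

$$|Z|^2\le7\big(1+\log_+(2\ell\omega)\big)\,\mathcal H_J/2.$$

Combine this with (7). ∎

**Lemma 9 (Estimates at the two ends)** *If $1\le j\le\ell\le1/(2\varepsilon)$, then at $z=1$,*

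$$\frac{\mathsf A}{\mathsf B}\le\frac2j+2\sum_{t=s+1}^{s+j}\frac1{r_t},\qquad\frac{\mathsf D}{\mathsf B}\ge\frac16\min\Big\{\frac1j,\ \sum_{t=s'-j+1}^{s'}\frac1{r_t}\Big\}.$$

**Proof of Lemma 9.** The ratio $\mathsf A/\mathsf B$ is obtained from $\infty$ by applying the second map in (5) for $t=s',\dots,s+1$. On $[0,\infty)$, the map $\chi$ is increasing and $\beta^{-1}$-Lipschitz. Its $j$-th iterate is at most $1/\sum_{i<j}\beta^i\le2/j$. Using these facts for the last $j$ applications proves the first bound.

For the second, let $\mu_t$ follow the first map in (5) from $\mu_s=\infty$, so that $\mu_{s'}=\mathsf D/\mathsf B$. Suppose $\mu_t\le1/j$ throughout $(s'-j,s']$. Then $\mu_{s'}$ is at least $\beta^j(1+1/j)^{-j}\ge1/6$ times the stated sum. Otherwise, start from a time in this interval with $\mu_t>1/j$ and iterate $1/\mu_{t+1}\le(1+1/\mu_t)/\beta$. This gives $1/\mu_{s'}\le4j$. ∎

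### B.3. Counting the close approaches to zero

We call a time $t\in[t_*,T]$

- *smooth* if $r_t\ge Q\max\{\sigma_t,Q^2\}$;
- *low* if $r_t<Q^3$;
- *fast* if $\sigma_t\ge Q^2$ and $r_t\le\sigma_t^{3/2}$.

A *dip* is a maximal subinterval of $[t_*,T]$ on which $r_t\le Q^{12}$, provided it contains a low time. We *mark* the first time of each dip, and every fast time with $r_t\le Q^{10}\sigma_t$.

A time that is neither smooth nor low has $Q^3\le r_t<Q\sigma_t$, so it is fast and marked. Thus every time in $[t_*,T]$ is smooth, lies in a dip, or is a marked fast time.

**Proposition 10 (Marks are rare)** *There are at most $Q^{11}\mathcal B$ marked times.*

**Proof of Proposition 10.** We associate reflecting windows with the fast times and with the dips.

*Fast times.* Let $t$ be fast, $\sigma=\sigma_t$ and $\ell_t=\lfloor\sigma/100\rfloor$. Lemma 6 gives $\varepsilon\ell_t\le1/50$. Running (3) forward and backward shows that, for $|i|\le\ell_t$ and $t+i\ge0$,

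$$\|v_{t+i}-v_t\|\le\sigma/2,\qquad\tfrac12\sigma|i|\le\|M_{t+i}-M_t\|\le\tfrac32\sigma|i|.\tag{8}$$

If $t'$ is also fast and $|t'-t|\le\ell_t$, then $\sigma_{t'}\in[\sigma/2,3\sigma/2]$ and $r_t+r_{t'}\le3\sigma^{3/2}$. So (8) gives $|t'-t|\le6\sqrt\sigma\le\ell_{t'}/2$. Hence $|t'-t|\le\ell_t$ is an equivalence relation on fast times. In the same way, two times in one class that both satisfy $r\le Q^{10}\sigma$ differ by at most $5Q^{10}$.

Choose a representative $t$ of each class, and put $h=\lceil4\sqrt\sigma\rceil$ and $J=(t-\ell_t,t-h]$. These intervals are disjoint, and all but possibly the first are windows. By (8),

$$\sigma i/4\le r_{t-i}\le2\sigma i\qquad(h\le i\le\ell_t).$$

Apply Lemma 9 with $j=\lfloor\ell_t/2\rfloor$ at the left end and $j=\lfloor\sigma^{3/4}\rfloor$ at the right end. This gives $\mathsf A/\mathsf B\le C/\sigma$ and $\mathsf D/\mathsf B\ge c(\log\sigma)/\sigma$. Also $\ell\omega\le\log\sigma$. Lemma 8 yields

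$$\mathcal H_J\ge\frac27\cdot\frac{(\log\log\sigma-C)^2}{2+\log\log\sigma}\ge120,$$

because $\sigma\ge Q^2$ is large. By Proposition 7 there are at most $5\Lambda\mathcal B+1$ classes. So there are at most $CQ^{10}\Lambda\mathcal B$ fast times with $r_t\le Q^{10}\sigma_t$.

*Dips.* A fast time in a dip has $r_t\le Q^{12}\le Q^{10}\sigma_t$. The preceding bound therefore covers the dips that contain a fast time. At most one dip starts at $t_*$, and at most $2\varepsilon T$ dips are longer than $1/(2\varepsilon)$.

Consider any other dip. Let $s$ be its first time and $s'$ its first low time. Throughout the dip, $\sigma_t\le\max\{Q^2,r_t^{2/3}\}\le Q^8$. We also have $r_{s-1}>Q^{12}$ and $\sigma_{s-1}\le(\sigma_s+1)/\beta\le2Q^8$. With $j=\lfloor Q^4/4\rfloor$, it follows that $s'>s+j$ and $r_t\ge Q^{12}/2$ on $[s,s+j]$. At the other end,

$$Q^3>r_{s'}\ge r_{s'-1}-r_{s'-1}^{2/3}\ge1.$$

For $J=(s,s']$, Lemma 9 gives $\mathsf A/\mathsf B\le CQ^{-4}$ using this $j$, and $\mathsf D/\mathsf B\ge Q^{-3}/6$ using $j=1$. Since $2\ell\omega\le\varepsilon^{-2}$, Lemma 8 yields

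$$\mathcal H_J\ge\frac27\cdot\frac{(30\sqrt\Lambda-C)^2}{1+2\Lambda}\ge120.$$

These windows are disjoint, so there are at most $5\Lambda\mathcal B$ of them. Adding the counts proves the claim. ∎

### B.4. A descent inequality that pays only at marks

We use the central difference operator

$$\mathcal Da_t=\sum_{j=1}^nd_j(a_{t+j}-a_{t-j}),\qquad d_j=\frac{(-1)^{j+1}(n!)^2}{j\,(n-j)!\,(n+j)!}.$$

It is the derivative of the Lagrange interpolant at its central node, so it differentiates polynomials of degree at most $2n$ exactly. Its coefficients satisfy $|d_j|\le1/j$ and $\sum_j2jd_j=1$.

**Lemma 11 (Discrete chain rule)** *If $t$ is smooth, then $t>n$,*

$$\|M_{t+j}-M_t\|\le2n(\sigma_t+2n)\quad\text{for }|j|\le n,\tag{9}$$

*and $|\langle u_t,\mathcal DM_t\rangle-\mathcal Dr_t|\le\varepsilon r_t/Q$.*

**Proof of Lemma 11.** We insert a complex time step $h$ and apply the Schwarz lemma. Complexify the space, extend $\langle\cdot,\cdot\rangle$ bilinearly, and keep $\|\cdot\|$ for the Hermitian norm. On the ball $\|Y-M_t\|\le r_t/4$, we have $|\langle Y,Y\rangle-r_t^2|\le9r_t^2/16$. So $\mathcal N(Y)=\sqrt{\langle Y,Y\rangle}$ is holomorphic there, with $|\mathcal N(Y)|\le5r_t/4$ and $\|Y/\mathcal N(Y)\|\le2$.

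Starting from $(Y_0,Z_0)=(M_t,v_t)$, solve in both time directions

$$Y_j=Y_{j-1}+hZ_{j-1},\qquad Z_j=(1-h\varepsilon)Z_{j-1}-hHY_j/\mathcal N(Y_j).$$

For $|h|\le\sqrt Q$ we have $(1-|h|\varepsilon)^{-n}\le2$. Induction on $|j|\le n$ gives $\|Z_j\|\le2(\sigma_t+2n|h|)$ and

$$\|Y_j-M_t\|\le2n|h|(\sigma_t+2n|h|)<r_t/4.$$

Hence $Y_j$ is nonzero and holomorphic in $h$. At $h=1$ the recursion is (3). Since $M_0=0$, this proves $t>n$ and (9).

The function $e(h)=\langle u_t,\mathcal DY_0\rangle-\mathcal D(\mathcal N(Y))_0$ is holomorphic and bounded by $3nr_t$ on $|h|\le\sqrt Q$. We claim that $e(h)=O(h^{2n+1})$ at zero.

For $X_j=(Y_j,Z_j)$, the recursion has the form $X_{j+1}-X_j=h\Gamma(X_j,h)$ with $\Gamma$ analytic. By induction on $k$, the coefficient of $h^k$ in $X_j$ is a polynomial in $j$ of degree at most $k$, because its first difference has degree at most $k-1$. The same holds for $\mathcal N(Y_j)$. Thus, modulo $h^{2n+1}$, the operator $\mathcal D$ acts on both formal series as $\partial_j$. The claim now follows from the chain rule, since $Y_0=M_t$ and $\nabla\mathcal N(M_t)=u_t$.

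The Schwarz lemma gives $|e(1)|\le3nr_tQ^{-n}\le3n\varepsilon^{30}r_t\le\varepsilon r_t/Q$. ∎

Write $f_t=f(\theta_t)$ and $F_t=f_t+r_t$.

**Proposition 12 (Long-range descent)** *Let $t_*\le s<s'\le T$, suppose $(s,s']$ contains at most $k$ marks, and put $V=1+\max_{s\le t\le s'}\sigma_t$. Then*

$$F_{s'}-F_s+(1-Q^{-1/2})\,\varepsilon\sum_{t=s+1}^{s'}r_t\ \le\ Q^{13}\big[(k+1)V+\varepsilon(s'-s)\big].\tag{10}$$

**Proof of Proposition 12.** The left side is additive over intervals. Partition $(s,s']$ into at most $k$ single fast times with $r_t\le Q^{10}\sigma_t$, at most $k+1$ parts of dips, and at most $2k+2$ runs of smooth times. We bound the contribution of each piece $I=(a,a']$. By convexity and (3),

$$f_t-f_{t-1}\le\|g_t\|\le\sigma_t+\varepsilon r_t.\tag{11}$$

*A single fast time.* By (11), its contribution is at most $\sigma_t+\sigma_{t-1}+2\varepsilon r_t\le4Q^{10}V$.

*Part of a dip.* For an interval $I_1\subset[a+1,a'-1]$, let $\bar\theta_{I_1}$ be the average iterate over $I_1$. The gradient is affine and $g_t=M_{t+1}-M_t+\varepsilon M_t$, so

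$$\|\nabla f(\bar\theta_{I_1})\|\le Q^{12}(2/|I_1|+\varepsilon).$$

If $I_2\subset I_1$ is an interval with $|I_2|\ge|I_1|/2$, the two averages are within distance $|I_1|$. Convexity then gives

$$|f(\bar\theta_{I_1})-f(\bar\theta_{I_2})|\le Q^{12}(4+\varepsilon|I_1|).$$

Halve $[a+1,a'-1]$ repeatedly toward each of its endpoints. This bounds $f_{a'-1}-f_{a+1}$ by $CQ^{12}(\log|I|+\varepsilon|I|)$ when $|I|\ge3$. The first and last steps of $I$ are covered by (11). Since $r_t\le Q^{12}$ on $I$ and $\log|I|\le\Lambda+\varepsilon|I|$, the contribution is at most $2V+CQ^{12}(\Lambda+\varepsilon|I|)$.

*A smooth run.* We have $M_{t+j}-M_{t-j}=\sum_{i=0}^{j-1}(v_{t+i}+v_{t-1-i})$ and

$$g_{t+i}+g_{t-1-i}=g_t+g_{t-1}-H\sum_{l=1}^i(u_{t+l}-u_{t-l}).$$

Because $f$ is quadratic, $\frac12\langle u_t,g_t+g_{t-1}\rangle=f_{t-1}-f_t$. Combining these identities with (3) gives

$$\langle u_t,\mathcal DM_t\rangle=f_{t-1}-f_t-\varepsilon\langle u_t,\widetilde M_t\rangle-\sum_{j=1}^nd_j\sum_{i=0}^{j-1}\sum_{l=1}^i\langle u_t,H(u_{t+l}-u_{t-l})\rangle,\tag{12}$$

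where $\widetilde M_t=\sum_jd_j\sum_{i=-j}^{j-1}M_{t+i}$. By (9), $\|\widetilde M_t-M_t\|\le5n^2r_t/Q$, so $\langle u_t,\widetilde M_t\rangle\ge(1-5n^2/Q)r_t$.

Sum (12) over $t\in I$. By the symmetry of $H$, each sum $\sum_t\langle u_t,H(u_{t+l}-u_{t-l})\rangle$ telescopes and has absolute value at most $2l$. The last term of (12) therefore totals at most $n^3$ in absolute value. Moreover,

$$\sum_{t\in I}\mathcal Dr_t=\sum_{j=1}^nd_j\sum_{i=1-j}^{j}(r_{a'+i}-r_{a+i}).$$

By (9) at the times $a+1$ and $a'$, this differs from $r_{a'}-r_a$ by at most $Cn^3V$. Lemma 11 now gives

$$F_{a'}-F_a+(1-6n^2/Q)\,\varepsilon\sum_{t\in I}r_t\le Cn^3V.$$

Adding the three kinds of pieces proves (10). ∎

### B.5. Contraction of the oscillation energy

Let $\phi_t=\frac12\langle x_t,Hx_t\rangle$ and $E_t=\phi_t+r_t$, so that $F_t=E_t-by_t$. Put $\tau=\lfloor\Lambda^2/(2\varepsilon)\rfloor$.

For $t\ge t_*$, we have $\sigma_t\le\sqrt{2\phi_t}+\varepsilon(\delta+r_t)$ by (3). Multiplying by $\sigma_t$ and using $\varepsilon\sigma_t\le2$ gives

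$$\sigma_t^2\le4(E_t+\delta).\tag{13}$$

Lemma 6 and $\varepsilon r_t\le\|g_t\|+\sigma_t$ also give the crude bound $E_t\le\varepsilon^{-3}$.

**Proposition 13 (Few marks imply small energy)** *If $t_*+\tau\le t\le T$ and $(t-\tau,t]$ contains at most $k$ marks, then*

$$E_t\le Q^{27}\big((k+1)^2+\delta\big).$$

**Proof of Proposition 13.** We show that the energy halves, up to an additive term, on each block $(s,s']\subset(t-\tau,t]$ of length $\ell=\lceil60K/\varepsilon\rceil$. Put $\widehat E=\max_{[s,s']}E_i$ and $X=11Q^{26}((k+1)^2+\delta)$.

The term $by_i$ changes by at most $\varepsilon\delta$ per step. Also

$$2Q^{13}(k+1)\sqrt{\widehat E+\delta}\le(\widehat E+\delta)/10+10Q^{26}(k+1)^2.$$

Hence (10) and (13) give, for $s\le a<a'\le s'$,

$$E_{a'}+\frac\varepsilon2\sum_{i=a+1}^{a'}r_i\le E_a+\frac{\widehat E}{10}+X.\tag{14}$$

Set $W=\frac{10}9(E_s+X)$. Taking $a=s$ in (14) yields $\widehat E\le W$ and $\sum_{i=s+1}^{s'}r_i\le2W/\varepsilon$.

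Next, $M_{i+1}=\beta M_i+g_i$ and Lemma 6 give

$$\langle M_{i+1},\Pi x_{i+1}\rangle\ge\beta\langle M_i,\Pi x_i\rangle+2\phi_i-73-r_{i+1}.$$

Sum this over $s\le i<s'$ and use $|\langle M_i,\Pi x_i\rangle|\le Kr_i/\varepsilon$. We obtain

$$2\sum_{i=s}^{s'-1}\phi_i\le\frac K\varepsilon(r_s+r_{s'})+(K+1)\sum_{i=s+1}^{s'}r_i+73\ell.$$

Therefore $\sum_{i=s}^{s'-1}E_i\le6KW/\varepsilon+37\ell$, and some $a\in[s,s')$ has $E_a\le W/10+37$. Applying (14) from this time gives

$$E_{s'}\le W/5+37+X\le E_s/2+2X.$$

Use $\lceil5\Lambda\rceil$ consecutive blocks ending at $t$. Their total length is at most $\tau$, and the initial energy is at most $\varepsilon^{-3}\le2^{5\Lambda}$. Thus $E_t\le1+4X$, which implies the claim. ∎

### B.6. Flat progress and the last-iterate rate

We take $C_0=30\cdot118$, so that $\Xi=Q^{118}$.

**Proof of Theorem 2.** Put $\ell=\lceil Q^{30}/\varepsilon\rceil$. Under either hypothesis, $T\ge Q(t_*+\ell)$ and $\mathcal B\le4\varepsilon T$. In case (i) this uses $t_*=1$, $\bar\sigma\le2/\varepsilon$ and $\log T\le\Lambda+\varepsilon T$.

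Divide $(t_*,T]$ into blocks of length $\ell$ and a remainder. By Proposition 10, the blocks with more than $Q^{42}$ marks cover at most $8T/Q$ times. Discard these blocks, the remainder, and the first $\tau$ times of every other block. The retained intervals $(s,s']$ cover at least $(1-10/Q)T$ times. Proposition 13 gives

$$E_t\le Q^{27}(2Q^{84}+\delta)\qquad(s\le t\le s').\tag{15}$$

Since $\|m_t\|=\varepsilon r_t$, this proves the bound on the buffer.

The flat component of $M_t$ is $-(1-\beta^t)\delta$. Hence $y_t-y_{t-1}=(1-\beta^t)\delta/r_t\ge0$ for $1\le t\le T$. At retained times, $\beta^t\le\varepsilon$.

If $\delta\le Q^{90}$, then (15) gives $r_t\le2Q^{117}$ at retained times. The average speed is therefore at least $\delta/Q^{118}$.

If $\delta>Q^{90}$, then each retained interval has $E_t\le2Q^{27}\delta$, and (13) gives $V\le Q^{14}\sqrt\delta$. The right side of (10) is at most $3Q^{69}\sqrt\delta\le3Q^{24}\delta$. Using $r_t\ge(1-\varepsilon)\delta$ in (10), we get

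$$b(y_{s'}-y_s)\ge(1-Q^{-1/2})(1-\varepsilon)\,b(s'-s)-3Q^{27}\delta.$$

Here $b(s'-s)\ge Q^{30}\delta/2$. Summing over the retained intervals gives an average speed of at least $1-2Q^{-1/2}\ge1-e^{-\sqrt\Lambda}$.

The theorem follows on restoring the units, since $\delta=1/((1-\beta)\rho)$. ∎

**Proof of Theorem 3.** In scaled units, $R=1/\varepsilon$. So $t_*=1$, $\bar\sigma=R$ and $\delta=0$. Since $\Lambda\le\log T$, we have $\tau\le T/2$. In the original units,

$$\mathcal B=1+\log^2T+\log T+\log(LR/G_T)\le2\log^2T\,\log(eLR/G_T).$$

Propositions 10 and 13 give $E_T\le4Q^{49}\mathcal B^2$. Therefore

$$f(x_T)\le L\eta^2E_T\le16\,Q^{49}\log^8T\,\log^2\!\Big(\frac{eLR}{G_T}\Big)\frac{LR^2}{T^2},$$

and $Q\le e^{30\sqrt{\log T}}$. ∎

## Appendix C. Examples, lower bounds and other norms

### C.1. A long cycle with one sharp direction

Take $H=1$, $b=0$ and $\eta=1$, and let $k=\lfloor(2\varepsilon)^{-1/2}\rfloor$. Set $x_t=k/2-t$ for $0\le t\le k$, and extend by $x_{t+k}=-x_t$. The recursion $M_{t+1}=\beta M_t+x_t$ has the antiperiodic solution

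$$M_t=\sum_{i=0}^{k-1}\frac{\beta^i}{1+\beta^k}\,x_{t-1-i}.$$

Replacing each coefficient by $1/2$ gives $k/4+(t-1)(k-t)/2$ for $1\le t\le k$. This replacement changes the sum by at most $\varepsilon k^3/4\le k/8$. Hence $M_t>0$ at these times, and $x_t=x_{t-1}-\operatorname{sgn}M_t$ for all $t$.

This is a periodic orbit of the recursion in (2), with nonzero initial buffer. On it, $|m_t|\ge c\varepsilon k^2$ stays bounded away from zero for a constant fraction of the steps, uniformly as $\beta\to1$.

### C.2. Lower bounds on the excitation

Let $\deg P\le T$ and $\max_{[0,\alpha L]}|P|=1$.

**Finitely many eigenvalues.** Suppose $H$ has eigenvalues $\alpha L\sin^2(\varphi_i/2)$, and every point of $[0,\pi]$ is within $1/(2T)$ of some $\varphi_i$. Suppose the corresponding components of $Hx_0$ have size at least $\gamma$. Bernstein's inequality shows that $\varphi\mapsto P(\alpha L\sin^2(\varphi/2))$ is $T$-Lipschitz. So $|P|\ge1/2$ at one of these eigenvalues, and $G_T\ge\gamma/2$.

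**A spectral density.** Suppose the spectral measure of $x_0$ has density at least $c\|x_0\|^2/L$ on $[0,\alpha L]$. Markov's polynomial inequality gives $|P|\ge1/2$ on a subinterval of length $\alpha L/(4T^2)$. Integrating $\lambda^2P(\lambda)^2$ over it yields $G_T\ge c'L\|x_0\|T^{-3}$.

For example, let $H=X^\top X/d$ with $X$ a $d\times d$ standard Gaussian matrix, and let $x_0$ be an independent unit vector. The moments of its spectral measure converge in probability to those of the Marchenko–Pastur law, whose density is at least $1/(2\pi)$ on $[0,2]$. For fixed $T$, the bound therefore holds with probability tending to one as $d\to\infty$, with $L=5$ and $\alpha=2/5$.

**Nesterov's quadratic.** Let $H=\frac L4\operatorname{tridiag}(-1,2,-1)$ have size $d=2T+1$. Let $(x_0)_i=\gamma(1-i/(d+1))$, so that $Hx_0=\frac{L\gamma}4e_1$ and $\|x_0\|\le\gamma\sqrt d$. The Chebyshev polynomials of the second kind satisfy $U_k(I-2H/L)e_1=e_{k+1}$ for $k\le T$, and $|U_k|\le k+1$ on $[-1,1]$. Expanding $P$ in this basis gives $1\le(T+1)^{3/2}\|P(H)e_1\|$. Hence, for every $\alpha$,

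$$G_T\ge\frac{L\|x_0\|}{6(T+1)^2}.\tag{16}$$

### C.3. Lower bounds on the loss

**Proof of Proposition 4.** By (16), Nesterov's quadratic with $\|x_0\|=R$ is well excited. The inequality in (i) is the classical bound for this instance [12, Theorem 2.1.7].

For (ii), scale so that $L=\eta=1$ and $R\ge1$. Take the direct sum of three blocks:

- a sharp coordinate with curvature $1$, started at $1/2$;
- a slow coordinate with curvature $1/(100T)$, started at $R/2$;
- Nesterov's quadratic with smoothness $1/2$, started at distance $R/(100T)$.

By (16) this instance is well excited. It suffices to show that the slow coordinate is at least $R/4$ at time $T$. This is immediate if $R\ge4T$, so assume $R<4T$.

Let $a_t$ be the absolute value of the sharp coordinate and $\gamma_t$ the norm of the rest of the gradient. Then $\gamma_0\le0.04$. We prove by induction that $a_t\in[1/4,3/4]$.

While this holds, the effective learning rate $1/\|g_t\|$ is at most $4$, so $\gamma_t$ is nonincreasing. Also $a_{t+1}=\psi_t-a_t$, where $\psi_t=\psi(a_t,\gamma_t)$ and $\psi(a,\gamma)=a/\sqrt{a^2+\gamma^2}$. In this range,

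$$1-8\gamma_0^2\le\psi\le1,\qquad0\le\partial_a\psi\le1,\qquad|\partial_{\gamma^2}\psi|\le8.$$

The differences $\Delta_t=a_{t+1}-a_t$ satisfy $|\Delta_0|\le8\gamma_0^2$ and $\Delta_t=-\Delta_{t-1}+\psi_t-\psi_{t-1}$. The mean value theorem gives $|\Delta_t|\le|\Delta_{t-1}|+8(\gamma_{t-1}^2-\gamma_t^2)$, and hence $|\Delta_t|\le16\gamma_0^2$. So $a_{t+1}=(\psi_t+\Delta_t)/2$ is within $12\gamma_0^2$ of $1/2$, which closes the induction.

The slow coordinate therefore ends at or above $\frac R2(1-\frac{4}{100T})^T\ge R/4$. ∎

### C.4. `Signum` and `Muon`

**Proof of Corollary 5.** Define the convex function $N_D(m)=\|Um\|_*/\mathbb E\|\xi\|_*$ on $\mathbb R^d$.

The $\ell_1$ norm is $\sqrt D$-Lipschitz and has Gaussian mean of order $D$. For $p\times q$ matrices with $p\le q$ and $pq=D$, the nuclear norm is $\sqrt p$-Lipschitz. Its Gaussian mean is at least $cp\sqrt q$, because $\|\xi\|_*\ge\|\xi\|_F^2/\|\xi\|_{\mathrm{op}}$. In both cases, Gaussian concentration gives $N_D(m)\to\|m\|$ in probability for each $m$.

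Every subsequence has a further subsequence along which this convergence holds almost surely on a countable dense set. Convex functions that converge on a dense set converge locally uniformly. Their subgradients at points $m_D\to m$ then converge to the gradient of the limit, whenever that gradient exists [16, Theorems 10.8 and 24.5].

The buffer of the lifted method has the form $U\widetilde m_t$, where $\widetilde m_t$ is the moving average of the gradients $\nabla f(U^\top w_i)$. The increment of $U^\top w_t$ is $-\eta$ times a subgradient of $N_D$ at $\widetilde m_t$. Section B.2 shows that $m_t\ne0$ for $1\le t\le T$, so the Euclidean norm is differentiable at each $m_t$. Induction on $t$ gives $U^\top w_t\to\theta_t$ almost surely along the chosen subsequence, which proves convergence in probability. ∎
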